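# The $p$-spin model in all external fields at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an Ising spin glass with finitely many $p$-spin interactions is replica symmetric in every external field, where the field may depend on the site but not on the disorder. This happens if and only if one explicit inequality of Almeida–Thouless type holds. The worst fields are those that freeze some of the spins and leave the others free. For the pure $p$-spin model we obtain a closed formula for the threshold, which is of order $p^{-1/2}$. When all interactions have even order and the inequality is strict, the mean square fluctuation of the overlap is $O(1/N)$, uniformly in the field. If only constant fields are allowed, the threshold of the pure model satisfies $p\beta^2=\log p+(\sqrt\pi+o(1))\sqrt{\log p}$ as $p\to\infty$, and the fields that first break the symmetry have size $(1+o(1))\log p$.

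## 1. Introduction

The replica symmetric region of the Sherrington–Kirkpatrick (SK) model in a constant field is now known exactly. Toninelli [To] showed that it is contained in the region predicted by de Almeida and Thouless [AT]. Lopatto [L] proved the converse, after the partial results of Jagannath and Tobasco [JT]. Quantitative bounds inside this region are given by Kusuoka and Nakajima [KN].

For interactions of higher order, the Almeida–Thouless (AT) condition no longer decides the matter. Replica computations give a discontinuous transition in weak fields [OF], and Mourrat and Schertzer [MS] constructed mixed models that satisfy the condition without being replica symmetric.

Bardina, Márquez-Carreras, Rovira and Tindel [BMRT] studied the pure $p$-spin model in a constant field $h>0$ under the hypothesis $8p^2\beta^2e^{16p\beta^2}<1/2$. This hypothesis does not mention $h$, and it forces $\beta<1/(4p)$. They also observed that, for fixed $h$, their AT threshold tends to infinity with $p$. The distance between these two statements suggests a question: *what is the best high temperature hypothesis that does not mention the field?* The best one we know of is [JT, Remark 1.5], which reads $\beta^2p(p-1)\le2$ and is still of order $1/p$.

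We answer the question for all finite mixtures. Fix $\beta_2,\dots,\beta_P\ge0$, not all zero. For $\sigma\in\{-1,1\}^N$ and $\mathbf h\in\mathbb R^N$, let
$$
-H_N(\sigma)=\sum_{p=2}^P\beta_p\Big(\frac{p!}{2N^{p-1}}\Big)^{1/2}\sum_{i_1<\dots<i_p}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}+\sum_{i\le N}h_i\sigma_i ,
$$
where the $g$'s are independent standard Gaussian variables. The random part has covariance $N\xi(R_{1,2})+O(1)$, with
$$
\xi(x)=\frac12\sum_p\beta_p^2x^p,\qquad R_{1,2}=\frac1N\sum_i\sigma_i^1\sigma_i^2 .
$$
The pure model is the case $\xi(x)=\beta^2x^p/2$. We write $Z_N=\sum_\sigma e^{-H_N(\sigma)}$, $p_N(\mathbf h)=N^{-1}\mathbf E\log Z_N$, and $\nu(f)=\mathbf E\langle f\rangle$ for the averaged Gibbs mean.

A *field* will be a compactly supported probability measure $\rho$ on $\mathbb R$, for instance the empirical measure $\rho_{\mathbf h}$ of the $h_i$. Let $h$ have law $\rho$, and let $Y$ be an independent standard Gaussian variable. The replica symmetric free energy is $\Phi(\rho)=\min_{q\in[0,1]}F(\rho,q)$, where
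$$
F(\rho,q)=\frac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big]+\mathbf E\log2\cosh\big(h+\sqrt{\xi'(q)}\,Y\big).
$$
The replica symmetric equation and the AT condition are
$$
q=\mathbf E\tanh^2\big(h+\sqrt{\xi'(q)}\,Y\big),\tag{1.1}
$$
$$
\xi''(q)\,\mathbf E\operatorname{sech}^4\big(h+\sqrt{\xi'(q)}\,Y\big)\le1.\tag{1.2}
$$
Our results are expressed through the function
$$
r(v)=\frac{\mathbf E\operatorname{sech}^4(\sqrt v\,Y)}{\mathbf E\operatorname{sech}^2(\sqrt v\,Y)},\qquad v\ge0 .
$$

Our first result is that the model is replica symmetric in every field if and only if
$$
\alpha(q):=(1-q)\,\xi''(q)\,r\big(\xi'(q)\big)\le1\qquad\text{for all }q\in[0,1].\tag{H$_*$}
$$
This is also equivalent to asking that (1.2) hold for every solution of (1.1) in every field. So the AT criterion, which can fail in a given field, becomes exact when it is imposed in all fields at once. The number $\alpha(q)$ is the left side of (1.2) for a system in which some spins are frozen and the others feel no field, the frozen fraction being chosen so that $q$ solves (1.1). Under (H$_*$), the difference $p_N(\mathbf h)-\Phi(\rho_{\mathbf h})$ tends to zero uniformly in $\mathbf h\in\mathbb R^N$.

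For the pure model, (H$_*$) means $\beta\le\beta_p^{\rm all}$, where
$$
(\beta_p^{\rm all})^2=\frac2p\,\inf_{v>0}\ v\Big(1+\frac1{(p-1)\,v\,r(v)}\Big)^{p-1}.\tag{1.3}
$$
The quantity $p(\beta_p^{\rm all})^2$ increases to a limit between $2e$ and $3e$.

We then turn to the overlap. If $\xi$ is even and the inequality in (H$_*$) is strict, we show that
$$
\nu\big((R_{1,2}-q)^2\big)\le\frac KN ,
$$
with $K$ independent of $\mathbf h$. For even $p$, this extends the self averaging estimate of [BMRT] to all $\beta<\beta_p^{\rm all}$ and all fields. We do not prove this bound when odd interactions are present. The other results have no parity restriction.

Our last result concerns the constant fields of [BMRT]. Let $\beta_p^{\rm const}$ be the infimum of those $\beta$ at which the pure model fails to be replica symmetric in some constant field. We prove that
$$
p\,(\beta_p^{\rm const})^2=\log p+\big(\sqrt\pi+o(1)\big)\sqrt{\log p},\qquad p\to\infty .
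$$
Near this threshold the symmetry can only be broken when $|h|=(1+o(1))\log p$. At such a temperature, raising the field from zero first creates a glass and then destroys it. Both thresholds tend to zero, so the divergence noticed in [BMRT] depends on keeping $h$ fixed.

Some of these phenomena have been seen by physicists. A field raises the critical temperature of the random energy model [D]. De Oliveira and Fontanari [OF] report a tricritical temperature of order $\sqrt{p/\log p}$. Glass transitions caused by freezing spins are studied by Cammarota and Biroli [CB], mainly for spins frozen in an equilibrium configuration.

Our proofs start from the optimality criterion for Parisi measures of [JT] and [C1]. The idea of following $\mathbf E\operatorname{sech}^4$ along the associated diffusion comes from the work on the SK model in [JT], [C2] and [L]. The new ingredient is Lemma 2.4, which bounds the ratio $\mathbf E\operatorname{sech}^4/\mathbf E\operatorname{sech}^2$ along this diffusion by its value for a centered Gaussian variable, whatever the field. The passage to the overlap uses Talagrand's two-replica bound and cavity method [T1], [T2].

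Section 2 contains the criterion and the comparison lemma. Section 3 proves the characterization, and Section 4 the uniform convergence of the free energy. Section 5 deals with the overlap and Section 6 with constant fields. Some Gaussian estimates are collected in the Appendix. In Sections 2 to 5, $K$ and $c$ denote positive constants that depend only on $\xi$ and may change from line to line. The letters $Y,Y'$ always denote independent standard Gaussian variables.

## 2. The replica symmetric criterion

In this section we reduce replica symmetry to a differential inequality, and we prove the comparison that makes this inequality independent of the field.

### 2.1 Notations and definitions

For a probability measure $\mu$ on $[0,1]$, let $u_\mu$ solve
$$
\partial_tu+\frac{\xi''(t)}2\Big(\partial_x^2u+\mu([0,t])(\partial_xu)^2\Big)=0,\qquad u(1,x)=\log2\cosh x,
$$
and set
$$
\mathcal P_\rho(\mu)=\int u_\mu(0,h)\,d\rho(h)-\frac12\int_0^1s\,\xi''(s)\,\mu([0,s])\,ds .
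$$
Let $B$ be a Brownian motion. Let $X_0$ have law $\rho$, and let
$$
dX_t=\xi''(t)\mu([0,t])\,\partial_xu_\mu(t,X_t)\,dt+\sqrt{\xi''(t)}\,dB_t,\qquad\Gamma(t)=\mathbf E\big[\partial_xu_\mu(t,X_t)^2\big].
$$
We use the following known facts.

**Theorem 2.1.**

1. *If the $h_i$ are i.i.d. with law $\rho$ and independent of $g$, then $\mathbf E\,p_N(\mathbf h)\to\min_\mu\mathcal P_\rho(\mu)$.*
2. *$\mathcal P_\rho(\mu)$ is strictly convex in $\mu$. It is jointly weakly continuous in $(\rho,\mu)$ when the supports of the fields stay in a fixed compact set.*
3. *A measure $\mu$ is the minimizer if and only if it is carried by the set of minimum points of $t\mapsto\int_t^1\xi''(s)(\Gamma(s)-s)\,ds$.*

The first statement is the Parisi formula, due to Talagrand [T2, Chapter 14] for even $\xi$ and to Panchenko [P] in general. The field is omitted from the notation of [P]. It does not affect the proof, since the positivity principle used there is uniform over reference measures and each cavity spin brings its own independent field. See also [CI, Section 2] for random fields. Strict convexity is due to Auffinger and Chen [AC]. The third statement is [JT, Lemma 3.2 and Corollary 3.6]; see also [C1]. The convexity and the first variation are established in these papers for each value of $h$, and one integrates them against $\rho$.

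The minimizer is called the Parisi measure. We say that the model is *replica symmetric in the field $\rho$* if the Parisi measure is a Dirac mass. Since $\mathcal P_\rho(\delta_q)=F(\rho,q)$, this is the same as $\min\mathcal P_\rho=\Phi(\rho)$.

For $h\in\mathbb R$ and $v,\lambda\ge0$, put $W=h+\sqrt v\,Y$ and $W'=W+\sqrt\lambda\,Y'$, and define
$$
s_k(h,v,\lambda)=e^{-\lambda/2}\,\mathbf E\big[\operatorname{sech}W\,\operatorname{sech}^{k-1}W'\big],\qquad k=2,4 .
$$
Take now $\mu=\delta_q$. For $t\ge q$ we have $\partial_xu(t,x)=\tanh x$. By Girsanov's theorem,
$$
S_k(t):=\mathbf E\operatorname{sech}^kX_t=\int s_k\big(h,\xi'(q),\xi'(t)-\xi'(q)\big)\,d\rho(h).
$$
Itô's formula gives $\Gamma'=\xi''\,\mathbf E(\partial_x^2u)^2$ on $[0,1]$. In particular, on $[q,1]$,
$$
\Gamma=1-S_2,\qquad S_2'=-\xi''S_4 .\tag{2.1}
$$
For $t\in[q,1]$ we set
$$
D(t)=S_2(t)-(1-t)=t-\Gamma(t).
$$

### 2.2 Testing a Dirac mass

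**Proposition 2.2.**

*(a) If $\delta_q$ is the Parisi measure, then $q$ satisfies (1.1) and (1.2), and*
$$
\int_q^t\xi''(s)D(s)\,ds\ge0\qquad\text{for all }t\in[q,1].\tag{2.2}
$$
*(b) Conversely, let $q$ solve (1.1), and assume that for every $t\in[q,1)$,*
$$
S_2(t)\le1-t\quad\Longrightarrow\quad\xi''(t)S_4(t)\le1.\tag{2.3}
$$
*Then $\delta_q$ is the Parisi measure.*

**Proof:** By Theorem 2.1, $\delta_q$ is the Parisi measure if and only if
$$
\int_q^t\xi''(s)(s-\Gamma(s))\,ds\ge0\qquad\text{for all }t\in[0,1].
$$

(a) The inequality above contains (2.2). Since $\Gamma(1)<1$, it excludes $q=1$. Letting $t\to q$ from both sides gives $\Gamma(q)=q$; when $q=0$ we use the right side and $\Gamma\ge0$. This is (1.1). Letting $t\downarrow q$ then gives $\Gamma'(q)\le1$, which is (1.2).

(b) We have $D(q)=0$. By (2.1) and (2.3), $D'=1-\xi''S_4\ge0$ wherever $D\le0$. Hence $D\ge0$ on $[q,1]$.

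For $s\le q$ we have $\partial_x^2u(s,X_s)=\mathbf E[\operatorname{sech}^2X_q\mid X_s]$. Jensen's inequality and (2.3) at $t=q$ give $\Gamma'(s)\le\xi''(q)S_4(q)\le1$. Thus $\Gamma(s)\ge s$ on $[0,q]$, and the criterion holds on both sides of $q$. $\Box$

**Lemma 2.3.**

*(a) In the field $\delta_0$, no solution $q>0$ of (1.1) satisfies (1.2).*

*(b) Consider a weakly continuous path of fields from $\delta_0$ to $\delta_b$, with supports in a fixed compact set. If the model is replica symmetric all along the path, then the atom of the Parisi measure takes every value in $[0,\,1-4e^{-2b+2\xi'(1)}]$.*

**Proof:** (a) Let $v=\xi'(q)$, so that $0<v\le q\xi''(q)$. The Gaussian Poincaré inequality is strict for $\tanh$. Therefore
$$
q=\mathbf E\tanh^2(\sqrt v\,Y)<v\,\mathbf E\operatorname{sech}^4(\sqrt v\,Y)\le q\,\xi''(q)\,\mathbf E\operatorname{sech}^4(\sqrt v\,Y).
$$

(b) The minimizer is unique and the functional is jointly continuous, so the atom moves continuously. It starts at $0$ by (a). At the end of the path, (1.1) and $\operatorname{sech}^2x\le4e^{-2x}$ give $1-q\le4e^{-2b+2\xi'(1)}$. $\Box$

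### 2.3 A comparison lemma

**Lemma 2.4.** *For all $h\in\mathbb R$ and $v,\lambda\ge0$,*
$$
s_4(h,v,\lambda)\le r(v+\lambda)\,s_2(h,v,\lambda).
$$
*Consequently, in every field and for every $q\le t\le1$,*
$$
S_4(t)\le r\big(\xi'(t)\big)\,S_2(t).\tag{2.4}
$$

**Proof:** By continuity we may assume $v,\lambda>0$. Set $V=v+\lambda$, $\kappa=v/V$ and $\tau^2=v\lambda/V$. When $h=0$, the variable $W'$ has law $N(0,V)$, and given $W'=x$ the variable $W$ has law $N(\kappa x,\tau^2)$. Turning on $h$ multiplies the joint density by $\exp(hW/v-h^2/2v)$. After symmetrizing under $(W,W')\to(-W,-W')$, we get
$$
s_k(h,v,\lambda)=e^{-\lambda/2-h^2/2v}\;\mathbf E\big[\operatorname{sech}^k(\sqrt V\,Y)\;\omega(\sqrt V\,Y)\big],
$$
where
$$
\omega(x)=\cosh x\;\,\mathbf E\,\frac{\cosh\big(h(\kappa x+\tau Y)/v\big)}{\cosh(\kappa x+\tau Y)} .
$$
The function $\omega$ is even. We claim that it is nondecreasing on $[0,\infty)$. Write $\omega=\omega_1\omega_2\omega_3$, with
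$$
\omega_1(x)=\frac{\cosh x}{\cosh\kappa x},\qquad\omega_2(x)=\cosh(\kappa x)\,\mathbf E\operatorname{sech}(\kappa x+\tau Y).
$$

The factor $\omega_1$ is nondecreasing because $\kappa\le1$.

For $\omega_2$, we symmetrize in $Y$ and use $\cosh(y+z)\cosh(y-z)=\cosh^2y+\sinh^2z$. This gives
$$
\omega_2(x)=\mathbf E\,\frac{\cosh^2(\kappa x)\,\cosh(\tau Y)}{\cosh^2(\kappa x)+\sinh^2(\tau Y)},
$$
which is nondecreasing.

The remaining factor $\omega_3(x)$ is the mean of $\cosh(hy/v)$ under the probability measure on $y\ge0$ with density proportional to
$$
\cosh(\kappa xy/\tau^2)\,e^{-y^2/2\tau^2}\operatorname{sech}y .
$$
If $x'>x\ge0$, the ratio $\cosh(\kappa x'y/\tau^2)/\cosh(\kappa xy/\tau^2)$ increases with $y$. These measures therefore increase stochastically with $x$, and $\omega_3$ is nondecreasing. This proves the claim.

Consider finally the probability measure with density proportional to $\operatorname{sech}^2(x)\,e^{-x^2/2V}$. The function $\operatorname{sech}^2$ decreases with $|x|$ and $\omega$ increases with $|x|$, so their covariance under this measure is nonpositive. The mean of $\operatorname{sech}^2$ is $r(V)$. This is the stated inequality, and (2.4) follows by integration in $h$. $\Box$

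## 3. Almeida–Thouless Theorem

We can now identify the models that are replica symmetric in every field.

**Theorem 3.1.** *The following statements are equivalent.*

1. *Condition* (H$_*$) *holds.*
2. *The model is replica symmetric in every field.*
3. *The model is replica symmetric in each of the fields $\rho_{a,b}=(1-a)\delta_0+a\delta_b$, with $a\in[0,1]$ and $b>0$.*
4. *In every field, every solution of (1.1) satisfies (1.2).*

*When they hold, (1.1) has exactly one solution $q(\rho)$ in each field, and the Parisi measure is $\delta_{q(\rho)}$.*

**Proof:** We divide the proof into two steps.

**Step 1:** Assume (H$_*$), and fix a field. Equation (1.1) has a solution by the intermediate value theorem. Let $q$ be any solution. If $t\in[q,1)$ and $S_2(t)\le1-t$, then (2.4) gives
$$
\xi''(t)S_4(t)\le\xi''(t)\,r(\xi'(t))\,(1-t)=\alpha(t)\le1 .
$$
The case $t=q$ is statement 4. By Proposition 2.2(b), $\delta_q$ is the Parisi measure. This gives statement 2, hence statement 3. Since the Parisi measure is unique, so is $q$.

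**Step 2:** Assume statement 3 or statement 4. Fix $q\in(0,1)$ and put $v=\xi'(q)$. We claim that, for every large $b$, there is $a\in[0,1]$ such that $q$ satisfies (1.1) and (1.2) in the field $\rho_{a,b}$.

Under statement 3, this follows from Lemma 2.3(b) and Proposition 2.2(a).

Under statement 4, Lemma 2.3(a) shows that $x-\mathbf E\tanh^2(\sqrt{\xi'(x)}\,Y)$ has no zero in $(0,1]$. It is positive at $x=1$, hence also at $x=q$. For large $b$ we thus have
$$
\mathbf E\operatorname{sech}^2(b+\sqrt v\,Y)<1-q<\mathbf E\operatorname{sech}^2(\sqrt v\,Y).
$$
So (1.1) holds for some $a$, and (1.2) then holds by assumption. The claim is proved.

As $b\to\infty$, relations (1.1) and (1.2) give
$$
1-q=(1-a)\,\mathbf E\operatorname{sech}^2(\sqrt v\,Y)+o(1),\qquad(1-a)\,\xi''(q)\,\mathbf E\operatorname{sech}^4(\sqrt v\,Y)\le1 .
$$
Eliminating $a$, we obtain $\alpha(q)\le1$. The endpoints $q=0,1$ follow by continuity. $\Box$

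**Corollary 3.2.** *The pure $p$-spin model is replica symmetric in every field if and only if $\beta\le\beta_p^{\rm all}$, with $\beta_p^{\rm all}$ given by (1.3). If $\beta<\beta_p^{\rm all}$, then $\max\alpha<1$. We have $\beta_2^{\rm all}=1$ and, for $p\ge3$,*
$$
2\Big(\frac{p-1}{p-2}\Big)^{p-2}\le p\,(\beta_p^{\rm all})^2\le3\Big(\frac{p-1}{p-2}\Big)^{p-2}.
$$
*As $p\to\infty$, the quantity $p(\beta_p^{\rm all})^2$ increases to $c_*=\min_{v>0}2v\exp\big(1/(v\,r(v))\big)$.*

**Proof:** Let $w=p\beta^2/2$. For $q\in(0,1]$, put $v=\xi'(q)=wq^{p-1}$. Then $\alpha(q)=(p-1)(q^{-1}-1)\,v\,r(v)$, so $\alpha(q)\le1$ is equivalent to
$$
w\le f_p(v):=v\Big(1+\frac1{(p-1)\,v\,r(v)}\Big)^{p-1}.
$$
The same equivalence holds with strict inequalities. As $q$ varies, $v$ covers $(0,w]$, and the inequality is trivial for $v>w$. This proves (1.3).

For $p=2$ we find $\inf_v(v+1/r(v))=1$. Moreover $\alpha(0)=\xi''(0)$ equals $\beta^2$ if $p=2$ and $0$ otherwise. Hence $\beta<\beta_p^{\rm all}$ gives $\alpha<1$ on all of $[0,1]$.

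Next, $2/3\le r\le1$. For the lower bound, note that $\operatorname{sech}^2x$ and $e^{-x^2/2v}$ are positively correlated under $\operatorname{sech}^2x\,dx$, and that $\int\operatorname{sech}^4\big/\int\operatorname{sech}^2=2/3$. The two bounds on $\beta_p^{\rm all}$ then follow from
$$
\inf_{v>0}v\Big(1+\frac k{(p-1)v}\Big)^{p-1}=k\Big(\frac{p-1}{p-2}\Big)^{p-2},
$$
applied with $k=1$ and $k=3/2$.

Finally, $f_p(v)$ increases with $p$ to $v\exp(1/(v\,r(v)))$. For $p\ge3$ we have $f_p(v)\ge\max(v,1/(4v))$, so the infima are attained in a fixed compact subset of $(0,\infty)$. Dini's theorem concludes the proof. $\Box$

**Remark 3.3.** Numerical quadrature, which is not used in any proof, gives $c_*\approx7.23$ and $\beta_3^{\rm all}\approx1.285$. For $p=3$, the hypothesis of [BMRT] requires $\beta$ to be smaller than about $0.073$.

## 4. Study of the free energy

This section shows that (H$_*$) also governs the finite system, uniformly over deterministic fields of any size.

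**Theorem 4.1.** *Condition* (H$_*$) *holds if and only if*
$$
\lim_{N\to\infty}\ \sup_{\mathbf h\in\mathbb R^N}\big|p_N(\mathbf h)-\Phi(\rho_{\mathbf h})\big|=0 .\tag{4.1}
$$

We first need a continuity estimate. Let $\bar p_N(\mathbf h)$ and $\bar\Phi(\rho)$ be obtained from $p_N(\mathbf h)$ and $\Phi(\rho)$ by subtracting the mean of $\log2\cosh h$ under $\rho_{\mathbf h}$ and $\rho$, respectively. Let $d(\rho,\rho')$ be the $L^1$ Wasserstein distance between the images of $\rho$ and $\rho'$ under $\tanh$.

**Lemma 4.2.** *We have*
$$
|\bar p_N(\mathbf h)-\bar p_N(\mathbf h')|\le K\,d(\rho_{\mathbf h},\rho_{\mathbf h'}),\qquad|\bar\Phi(\rho)-\bar\Phi(\rho')|\le K\,d(\rho,\rho').
$$

**Proof:** Fix a site $i$ and write
$$
-H_N=-H^{(i)}+\sigma_i(y_i+h_i),\tag{4.2}
$$
where $H^{(i)}$ and $y_i$ do not involve $\sigma_i$. The Gaussian process $y_i$ is independent of $H^{(i)}$, and its variance is at most $\xi'(1)$.

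Let $\langle\cdot\rangle_i$ be the Gibbs mean for $H^{(i)}$. Put $m=\tanh h_i$ and $Z^\pm=\langle e^{\pm y_i}\rangle_i$. Up to a term that does not depend on $m$,
$$
N\bar p_N=\mathbf E\log\big((1+m)Z^++(1-m)Z^-\big).
$$
The derivative in $m$ is bounded in absolute value by $\frac12\mathbf E[Z^+/Z^-+Z^-/Z^+]$. By Jensen's inequality,
$$
\mathbf E[Z^\pm/Z^\mp]\le\mathbf E\langle e^{\pm2y_i}\rangle_i\le e^{2\xi'(1)}.
$$
Since $\bar p_N$ is symmetric in the $h_i$, the first estimate follows.

For the second, note that $\cosh(h+z)/\cosh h=\cosh z+m\sinh z$ with $m=\tanh h$. The logarithm of this expression is $e^{2|z|}$-Lipschitz in $m\in[-1,1]$. We take the expectation with $z=\sqrt{\xi'(q)}\,Y$ and then the minimum over $q$. $\Box$

**Proof of Theorem 4.1:** Assume (H$_*$), and take any sequence $\mathbf h^N\in\mathbb R^N$. Along a subsequence, the empirical laws of the $\tanh h_i^N$ converge on $[-1,1]$. Given $\varepsilon>0$, we can therefore find a field $\rho$ such that $d(\rho_{\mathbf h^N},\rho)\le\varepsilon$ for all large $N$ in the subsequence.

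Let $\tilde{\mathbf h}$ have i.i.d. coordinates with law $\rho$. Then $\mathbf E\,d(\rho_{\tilde{\mathbf h}},\rho)\to0$. By Theorems 2.1 and 3.1, $\mathbf E\,\bar p_N(\tilde{\mathbf h})\to\bar\Phi(\rho)$. Lemma 4.2 now gives
$$
\limsup\big|\bar p_N(\mathbf h^N)-\bar\Phi(\rho_{\mathbf h^N})\big|\le K\varepsilon
$$
along the subsequence. This proves (4.1).

Conversely, apply (4.1) to $\tilde{\mathbf h}$ for an arbitrary field $\rho$. With Lemma 4.2 and Theorem 2.1, it gives $\min\mathcal P_\rho=\Phi(\rho)$. Thus (H$_*$) holds by Theorem 3.1. $\Box$

## 5. Behavior of the overlap

Throughout this section we assume that $\xi$ is even and that $\bar\alpha=\max_{[0,1]}\alpha<1$. For the pure model, this holds when $p$ is even and $\beta<\beta_p^{\rm all}$. We write $\rho=\rho_{\mathbf h}$, $q=q(\rho)$ and $v=\xi'(q)$. By (2.4),
$$
\xi''(q)S_4(q)\le\bar\alpha .\tag{5.1}
$$

**Theorem 5.1.** *Under these assumptions, for all $N$ and all $\mathbf h\in\mathbb R^N$,*
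$$
\nu\big((R_{1,2}-q)^2\big)\le\frac KN .
$$

We first exclude large deviations of the overlap, and then conclude with the cavity method.

### 5.1 Large deviations

**Proposition 5.2.** *For each $\varepsilon>0$ there is a constant $K_\varepsilon$, independent of $N$ and $\mathbf h$, such that*
$$
\nu\big(\mathbf 1_{\{|R_{1,2}-q|\ge\varepsilon\}}\big)\le K_\varepsilon e^{-N/K_\varepsilon}.
$$

**Proof:** For a possible value $u$ of the overlap, let $Z_N(u)$ be the sum of $e^{-H_N(\sigma^1)-H_N(\sigma^2)}$ over the pairs with $R_{1,2}=u$. Put $\theta(x)=x\xi'(x)-\xi(x)$ and
$$
C_\gamma(x,x')=4(\cosh x\cosh x'\cosh\gamma+\sinh x\sinh x'\sinh\gamma).
$$

We use the Guerra–Talagrand bound ([T2, Sections 14.6 and 15.7]; see also [C1]) in the following form. Functions and products of matrices are taken entrywise. Let $Q_1,Q_2$ be symmetric $2\times2$ matrices with entries in $[-1,1]$. Let $z,y$ be independent centered Gaussian vectors with covariances $\xi'(Q_1)$ and $\xi'(Q_2)-\xi'(Q_1)$, and let $Q=\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$. Then, for $0<m<1$ and $\gamma\in\mathbb R$,
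$$
\begin{aligned}
\frac1N\mathbf E\log Z_N(u)\le{}&\frac1m\mathbf E\log\mathbf E_y\,C_\gamma(h+z^1+y^1,\,h+z^2+y^2)^m-\gamma u\\
&+\frac12\sum_{j,k}\big[\xi(Q)-Q\,\xi'(Q_2)+(1-m)\theta(Q_2)+m\,\theta(Q_1)\big]_{jk}+\frac KN .
\end{aligned}
$$
The interpolation behind this bound is performed at fixed $\mathbf h$ and uses the convexity of $\xi$ on $[-1,1]$. The term $K/N$ accounts for the $O(1)$ error in the covariance. We denote the right side, without this term, by $B(u,\gamma)$.

If $|u|\le q$, we choose $Q_1=Q_2=\left(\begin{smallmatrix}q&u\\u&q\end{smallmatrix}\right)$, so that
$$
B(u,\gamma)=\mathbf E\log C_\gamma(h+z^1,h+z^2)-\gamma u+\xi(1)-\xi'(q)+\theta(q).
$$
If $|u|\ge q$, let $\eta$ be the sign of $u$ and $J=\left(\begin{smallmatrix}1&\eta\\\eta&1\end{smallmatrix}\right)$. We choose $Q_1=qJ$, $Q_2=|u|J$ and $m=1/2$. With scalar $z,y$ of variances $v$ and $\xi'(|u|)-v$, this gives
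$$
B(u,\gamma)=2\,\mathbf E\log\mathbf E_y\,C_\gamma\big(h+z+y,\,h+\eta(z+y)\big)^{1/2}-\gamma u+\xi(1)-\xi'(|u|)+\theta(q).
$$
The two formulas agree at $|u|=q$. In both cases $\partial_\gamma^2B\le2$. For $u\ge-q$ we have $B(u,0)=2\Phi(\rho)$, and the choice $\gamma=-\partial_\gamma B(u,0)/2$ yields
$$
B(u,\gamma)\le2\Phi(\rho)-\tfrac14\big(\partial_\gamma B(u,0)\big)^2.\tag{5.2}
$$

*Case $|u|\le q$.* Here $\partial_\gamma B(u,0)=\varphi(u)-u$, where $\varphi(u)=\mathbf E[\tanh(h+z^1)\tanh(h+z^2)]$. We have $\varphi(q)=q$. Gaussian differentiation, the Cauchy–Schwarz inequality and (5.1) give $|\varphi'(u)|\le\xi''(u)S_4(q)\le\bar\alpha$. Hence
$$
\varphi(u)-u\ge(1-\bar\alpha)(q-u).
$$

*Case $u\ge q$.* Here $\partial_\gamma B(u,0)=-D(u)$. By (2.1) and (2.4), the derivative of $\log S_2$ at $t$ is at least $-\bar\alpha/(1-t)$, and also at least $-\xi''(1)$. With $x=(1-u)/(1-q)$, we obtain
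$$
D(u)\ge(1-q)\Big[\max\big(x^{\bar\alpha},e^{-\xi''(1)}\big)-x\Big]\ge c\,(1-q)(1-x)=c\,(u-q).
$$
In these two cases, (5.2) gives $\inf_\gamma B(u,\gamma)\le2\Phi(\rho)-c(u-q)^2$. In the second case, the value of $\gamma$ used is nonnegative.

*Case $u\le-q$.* For $\gamma\ge0$, the Cauchy–Schwarz inequality gives $C_{-\gamma}(x,x')^2\le C_\gamma(x,x)\,C_\gamma(x',x')$. A second application, under $\mathbf E_y$, shows that $B(u,-\gamma)\le B(|u|,\gamma)$.

On the other hand, $\Psi(x)=C_\gamma(h+x,h-x)^{1/2}$ satisfies $0\le\Psi''\le3\Psi$. Differentiating in the variance of $y$, we get $|B(u,\gamma)-B(-q,\gamma)|\le K(|u|-q)$ for $|\gamma|\le1$. The value of $\gamma$ used in (5.2) at $u=-q$ lies in this range. Therefore
$$
\inf_\gamma B(u,\gamma)\le2\Phi(\rho)-\max\big\{c(|u|-q)^2,\ cq^2-K(|u|-q)\big\}.
$$
If $|u-q|=2q+(|u|-q)\ge\varepsilon$, this maximum is bounded below by a positive constant depending only on $\varepsilon$ and $\xi$.

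Combining the three cases with Theorem 4.1, we find $c_\varepsilon>0$ such that
$$
\mathbf E\log Z_N(u)-2\,\mathbf E\log Z_N\le-c_\varepsilon N
$$
for $|u-q|\ge\varepsilon$ and $N$ large, uniformly in $\mathbf h$. The variable $\log Z_N(u)-2\log Z_N$ is a $K\sqrt N$-Lipschitz function of $g$. Gaussian concentration and a sum over the $N+1$ values of $u$ finish the proof. $\Box$

### 5.2 Self averaging property

**Proof of Theorem 5.1:** We follow the second moment computations of [T1, Section 1.8] and [BMRT, Section 6], without symmetry between sites. Set $\mathcal E=N^{-1}+\nu(|R_{1,2}-q|^3)$ and
$$
U_0=\nu\big((R_{1,2}-q)^2\big),\quad U_1=\nu\big((R_{1,2}-q)(R_{1,3}-q)\big),\quad U_2=\nu\big((R_{1,2}-q)(R_{3,4}-q)\big).
$$

Fix a site $i$ and write $\epsilon^l=\sigma_i^l$. Let $\nu_t$ be obtained from $\nu$ by replacing $y_i$ in (4.2) by $\sqrt t\,y_i+\sqrt{(1-t)v}\,Y$. For a function $f$ of $n$ replicas, Gaussian integration by parts gives
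$$
\begin{aligned}
\nu_t'(f)={}&\sum_{l<l'\le n}\nu_t(f\epsilon^l\epsilon^{l'}\Delta_{l,l'})-n\sum_{l\le n}\nu_t(f\epsilon^l\epsilon^{n+1}\Delta_{l,n+1})\\
&+\frac{n(n+1)}2\,\nu_t(f\epsilon^{n+1}\epsilon^{n+2}\Delta_{n+1,n+2}).
\end{aligned}\tag{5.3}
$$
Here
$$
\Delta_{l,l'}=\mathbf E[y_i(\sigma^l)y_i(\sigma^{l'})]-v=\xi'(R_{l,l'})-\xi'(q)+O(1/N),
$$
and $\Delta_{l,l'}$ does not involve the site $i$. Since it is bounded, (5.3) implies $\nu_t(f)\le K\nu(f)$ for $f\ge0$ and bounded $n$. No constant here depends on $\mathbf h$.

Put $q_i=\mathbf E\tanh^2(h_i+\sqrt v\,Y)$ and $\hat q_i=\mathbf E\tanh^4(h_i+\sqrt v\,Y)$. The average of the $q_i$ is $q$. Let $f$ be one of $R_{1,2}-q$, $R_{1,3}-q$, $R_{3,4}-q$, and let $f^-$ be $f$ without the contribution of site $i$. Then
$$
\nu\big((R_{1,2}-q)f\big)=\frac1N\sum_i\nu\big((\epsilon^1\epsilon^2-q_i)f^-\big)+O(1/N).
$$

We expand each term to first order at $t=0$. By (5.3) and Hölder's inequality, the remainder is $O(\mathcal E)$. Under $\nu_0$ the site $i$ is independent of the others, so the term of order zero vanishes and the first order terms factorize. Using (5.3) once more,
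$$
\nu_0(f^-\Delta_{l,l'})=\xi''(q)\,\nu\big(f\,(R_{l,l'}-q)\big)+O(\mathcal E).
$$
The other factor is $\nu_0((\epsilon^1\epsilon^2-q_i)\epsilon^l\epsilon^{l'})$. It equals $1-q_i^2$, $q_i-q_i^2$ or $\hat q_i-q_i^2$ according as $\{l,l'\}$ has two, one or no elements in common with $\{1,2\}$. Let $a_0,a_1,a_2$ be the averages over $i$ of these three numbers.

Counting the terms of (5.3) for $n=2,3,4$, we find that $U=(U_0,U_1,U_2)^T$ satisfies $U=\xi''(q)MU+O(\mathcal E)$, where
$$
M=\begin{pmatrix}a_0&-4a_1&3a_2\\a_1&a_0-2a_1-3a_2&-3a_1+6a_2\\a_2&4a_1-8a_2&a_0-8a_1+10a_2\end{pmatrix}.
$$
The rows $(1,-2,1)$ and $(1,-4,3)$ are left eigenvectors, with eigenvalues
$$
a_0-2a_1+a_2=S_4(q),\qquad a_0-4a_1+3a_2=S_4(q)-\frac2N\sum_i(q_i-\hat q_i)\le S_4(q).
$$
The trace shows that the second eigenvalue is repeated. By (5.1), $\det(I-\xi''(q)M)\ge(1-\bar\alpha)^3$. The entries of $M$ are bounded, so $U_0\le K\mathcal E$. Hence
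$$
U_0\le\frac KN+K\varepsilon\,U_0+8K\,\nu\big(\mathbf 1_{\{|R_{1,2}-q|\ge\varepsilon\}}\big).
$$
We take $\varepsilon=1/(2K)$ and apply Proposition 5.2. $\Box$

## 6. The pure model in a constant field

We now consider the pure model with $\rho=\delta_h$, and let $p$ tend to infinity. We write $L=\log p$ and $w=\xi'(1)=p\beta^2/2$. The symbols $\mathcal N$ and $\mathcal N'$ denote the standard Gaussian distribution function and density.

**Theorem 6.1.** *Let $\varepsilon\in(0,1]$. For all sufficiently large $p$, the following statements hold.*

1. *If $p\beta^2\le L+(\sqrt\pi-\varepsilon)\sqrt L$, the model is replica symmetric in every constant field.*
2. *If $p\beta^2=L+(\sqrt\pi+\varepsilon)\sqrt L$, there is a constant field in which it is not replica symmetric.*
3. *If $p\beta^2\le L+(\sqrt\pi+1)\sqrt L$, it is replica symmetric in every constant field $h$ with $\big||h|-L\big|\ge\varepsilon L$.*

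By symmetry we may take $h\ge0$. We first rewrite $s_2$ and $s_4$. Given $v,\lambda\ge0$ with $v+\lambda>0$, set
$$
V=v+\lambda,\qquad a=h-v-V,\qquad\kappa=a/\sqrt V,\qquad\psi(x)=e^x\operatorname{sech}x=1+\tanh x .
$$
Tilting the law of $(W,W')$ by $e^{-W-W'}$ gives
$$
s_k(h,v,\lambda)=e^{-2h+2v}\,T_k=e^{-2a-2V}\,T_k,\qquad T_k=\tilde{\mathbf E}\big[\psi(W)\psi(W')\operatorname{sech}^{k-2}W'\big].\tag{6.1}
$$
Under the tilted law, $W'$ has law $N(a,V)$ and $W'-W$ has law $N(-\lambda,\lambda)$. The estimates we need on $T_2$ and $T_4$ are in the Appendix.

Statements 1 and 3 are immediate consequences of the next proposition.

**Proposition 6.2.** *Consider a sequence $p\to\infty$, with parameters $\beta$ and $h\ge0$ such that $2w\le L+(\sqrt\pi+1)\sqrt L$ and the model is not replica symmetric. Then*
$$
\liminf\frac{2w-L}{\sqrt L}\ge\sqrt\pi,\qquad\frac hL\to1 .
$$

**Proof:** Let $q$ solve (1.1). By Proposition 2.2(b), there is $t\in[q,1)$ such that
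$$
S_2(t)\le1-t,\qquad\xi''(t)S_4(t)>1 .
$$
We have $t>0$, because $\xi''(0)=0$. We use (6.1) with $v=\xi'(q)$ and $V=\xi'(t)$. Put $y=(p-1)(1-t)$. Then $V\le we^{-y}$ and $\xi''(t)(1-t)=Vy/t$, so
$$
1<\frac{Vy}t\,\frac{T_4}{T_2}.\tag{6.2}
$$

**Step 1: first order.** Since $T_4\le T_2$, (6.2) gives $1<wyt^{p-2}\le wye^{-y/2}$. Hence $y=O(\log L)$ and $t\to1$. Also $S_2(t)\ge S_4(t)>1/((p-1)w)$. It follows that $L^{-2}\le pS_2(t)\le L^2$ for large $p$. Lemma 7.2 then yields
$$
\kappa>-2,\qquad2a+2V=L+O(\log L).\tag{6.3}
$$
We have $Vy\le w$, so (6.2) and Lemma 7.1(a) show that $LT_4$ is bounded away from zero. By Lemma 7.1(d), $a\le O(\sqrt{L\log L})$. Together with (6.3), this gives
$$
a=o(L),\qquad V=L/2+o(L).
$$

**Step 2: second order.** Let $M(\kappa)=\mathcal N(\kappa)/\mathcal N'(\kappa)$. Parts (b) and (c) of Lemma 7.1 turn (6.2) into
$$
Vy\ge(1-o(1))\sqrt V\,M(\kappa).
$$
Using $w\ge V(1+y)$ and (6.3), we obtain
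$$
2w\ge L-O(\log L)+2\sqrt V\,\big[(1-o(1))M(\kappa)-\kappa\big].
$$
The derivative of $M(\kappa)-\kappa$ is $\kappa M(\kappa)$. Its minimum is therefore $M(0)=\sqrt{\pi/2}$. Since $M(\kappa)/\kappa\to\infty$ as $\kappa\to\infty$, the bracket is at least $\sqrt{\pi/2}-o(1)$, uniformly in $\kappa>-2$. As $2\sqrt V\sim\sqrt{2L}$, the first assertion follows.

**Step 3: the field.** We have $V/w\to1$, hence $y\to0$. By (6.1) and Lemma 7.1(a),
$$
1-q=S_2(q)\le4e^{-2h+2v}\le\frac4{c_0}S_2(t)\le\frac4{c_0}(1-t).
$$
Thus $(p-1)(1-q)\to0$, and $v/w=q^{p-1}\to1$. Finally, $h=a+v+V=L+o(L)$. $\Box$

**Proof of Theorem 6.1:** Only statement 2 remains. Suppose that, along a sequence $p\to\infty$ with $2w=L+(\sqrt\pi+\varepsilon)\sqrt L$, the model is replica symmetric in all constant fields. By Lemma 2.3(b), we can choose $h\ge0$ so that the atom $q$ of the Parisi measure satisfies $v=\xi'(q)=L/2$. Then
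$$
w=v+\ell\sqrt v,\qquad\ell=\frac{\sqrt\pi+\varepsilon}{\sqrt2}>\sqrt{\pi/2}.
$$
We parametrize $s\in[q,1]$ by $\xi'(s)=v+x\sqrt v$, with $x\in[0,\ell]$. Uniformly in $x$,
$$
(p-1)(1-s)=\frac{\ell-x+o(1)}{\sqrt v}.
$$
In particular $pS_2(q)=p(1-q)\sim\ell/\sqrt v$. Lemma 7.2, applied with $\lambda=0$, gives $h-2v=O(\log L)$.

At the point $s$ we therefore have $\kappa=-x+o(1)$. The prefactor $e^{-2h+2v}$ in (6.1) does not depend on $s$. By Lemma 7.1(b), uniformly in $x$,
$$
\frac{S_2(s)}{1-q}\to2\mathcal N(-x),\qquad\frac{1-s}{1-q}\to1-\frac x\ell .
$$
We divide (2.2) by $(1-q)\sqrt v$ and pass to the limit. This gives
$$
\int_0^{x_0}\Big(2\mathcal N(-x)-1+\frac x\ell\Big)\,dx\ge0\qquad\text{for all }x_0\in[0,\ell].
$$
The integrand vanishes at $0$, and its derivative there is $1/\ell-\sqrt{2/\pi}<0$. This is a contradiction. $\Box$

## 7. Appendix

We gather here the estimates on the quantities of (6.1), with the notation of Section 6.

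**Lemma 7.1.**

*(a) $T_2\le4$. There is a universal constant $c_0>0$ such that $T_2\ge c_0$ whenever $\kappa\ge-2$.*

*(b) As $V\to\infty$, $T_2=4\mathcal N(\kappa)+o(1)$, uniformly in the other parameters.*

*(c) If $a/V\to0$, then $T_4\le(4+o(1))\,\mathcal N'(\kappa)/\sqrt V$.*

*(d) If $a\ge0$, then $T_4\le16e^{-a}+4e^{-a^2/8V}$.*

**Proof:** The function $\psi$ increases from $0$ to $2$. Since $\tilde{\mathbf E}\,e^{2(W'-W)}=1$, we have $\tilde{\mathbf P}(W'-W>k)\le e^{-2k}$ for $k>0$.

(a) The upper bound is clear. If $\kappa\ge-2$, the event $\{W'\ge0,\ W\ge-3\}$ has probability at least $\mathcal N(-2)-e^{-6}>0$. This gives the lower bound.

(b) For each $k>0$,
$$
\psi(k)^2\big(\tilde{\mathbf P}(W'\ge2k)-e^{-2k}\big)\le T_2\le2\,\tilde{\mathbf E}\,\psi(W').
$$
The density of $W'$ is at most $(2\pi V)^{-1/2}$. We let $V\to\infty$ and then $k\to\infty$.

(c) The density of $W'$ at $x$ is at most $V^{-1/2}\mathcal N'(\kappa)e^{ax/V}$. We bound $\psi(W)$ by $2$ and use $\int\psi\operatorname{sech}^2=2$, with dominated convergence.

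(d) We have $T_4\le4\,\tilde{\mathbf E}\operatorname{sech}^2W'$. It suffices to split this expectation according to whether $W'\ge a/2$. $\Box$

**Lemma 7.2.** *Along a sequence $p\to\infty$, assume that*
$$
h\ge0,\qquad0<2V\le L+(\sqrt\pi+1)\sqrt L,\qquad L^{-2}\le p\,s_2(h,v,\lambda)\le L^2 .
$$
*Then $\kappa>-2$ for large $p$, and $2a+2V=L+O(\log L)$.*

**Proof:** Convolutions and products of nonnegative even functions that decrease on $[0,\infty)$ have the same property. Hence $s_2(h,v,\lambda)$ is nonincreasing in $h\ge0$.

Suppose that $\kappa\le-2$, and increase $h$ until $\kappa=-2$. By (6.1) and Lemma 7.1(a), the original value of $s_2$ is at least $c_0\exp(4\sqrt V-2V)$. The function $2V-4\sqrt V$ is convex in $\sqrt V$. On the allowed range it is therefore at most
$$
L+\big(\sqrt\pi+1-2\sqrt2+o(1)\big)\sqrt L .
$$
Since $\sqrt\pi+1<2\sqrt2$, this contradicts $p\,s_2\le L^2$ for large $p$.

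So $\kappa>-2$ and $c_0\le T_2\le4$. Taking logarithms in (6.1) gives the second assertion. $\Box$
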